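# The Price of Delivery

Claude

*Autonomous unpublished manuscript*

### Sharp limits on test validity under passive data collection

**Abstract.** Nickel (2024) bounded the number of nodes for which a model can be validated on passively collected data. If the world has rank $k$ and a domain of $n_i$ nodes has degree tail $u_i(k)k^{-\alpha_i}$, the bound is $n_iu_i(k)k^{-\alpha_i}$. In this paper, I determine this number for popularity-driven sampling and relations of any arity. It is governed by $\beta=\sum_i(1-1/\alpha_i)$. If $\beta>1$, then beyond a constant rank no unobserved interaction can be validated. If $\beta<1$, the valid fraction decays with exponent $1/(1-\beta)$, which exceeds every $\alpha_i$. I obtain the leading constant, also for polynomially growing rank, and the exact limit at every fixed rank for Pareto popularities. The same exponent governs validation with bounded labels.

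## 1 Introduction

Recommender systems and question answering models are tested on data that a social system happened to produce. They are then deployed on interactions that it did not produce. Whether the test says anything about deployment depends on how strongly the data constrain the unobserved part of the world.

Nickel (2024) made this question precise for low-rank worlds. A node with fewer than $k$ observations cannot be validated in a world of rank $k$. Counting the other nodes gives the main theorem of that paper: the number $V_i$ of valid nodes in a domain of size $n_i$ satisfies

$$\mathbb E[V_i]\le n_i\,u_i(k)\,k^{-\alpha_i}.\tag{1}$$

This bound looks at one domain at a time. Yet a user's ratings help only if the rated items are themselves sufficiently constrained, which depends on other users. Moreover, (1) does not show that any node is valid. This leaves the following question.

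> **Research Question 1.** How large is the part of a social system on which passive data do allow model validation?

The answer depends on all tail indices together, through

$$\beta_i=1-1/\alpha_i,\qquad \beta=\sum_i\beta_i,\qquad \gamma=\frac1{1-\beta}\quad(\text{for }\beta<1).$$

The main contributions are the following.

> **Theorem 1 (Informal).** Suppose nodes are sampled in proportion to their popularity. If $\beta>1$, then $V_i=0$ beyond a constant rank. If $\beta<1$, then $V_i=n_ik^{-\gamma+o(1)}$, and upper and lower bounds agree to a factor $1+o(1)$.
>
> **Theorem 2 (Informal).** For bounded labels and accuracy $\epsilon$, the same dichotomy and exponent hold with $k/\epsilon$ in place of $k$.

Since $\gamma>1/(1-\beta_i)=\alpha_i$, the exponent in (1) is never attained under this form of sampling. The results also cover ternary relations of general rank, which Nickel left open.

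Sections 2 and 3 set up the model, Section 4 states the results, and Sections 5 and 6 discuss earlier work and implications. The appendices contain the full proofs.

## 2 Passive data collection in social systems

Let $\mathcal X_1,\dots,\mathcal X_r$, with $r\ge2$, be disjoint domains of sizes $n_i$, and let $n=\sum_in_i$. Their elements are *nodes*, and elements of $\mathcal X=\prod_i\mathcal X_i$ are *interactions*. For each domain, fix a positive random variable $W_i$ with mean $\mu_i$ and

$$\mathbb P(W_i>w)=u_i(w)w^{-\alpha_i}\qquad(w>0),$$

where $\alpha_i>1$ and $u_i$ is slowly varying. Let $Q_i(s)=\inf\{w:\mathbb P(W_i>w)\le s\}$.

**Definition 1 (Passive data).** The $j$-th node of $\mathcal X_i$ has *popularity* $Q_i(s_{ij})$, where $0<s_{i1}\le\dots\le s_{in_i}<1$. The ratios $n_is_{ij}/j$ are bounded away from $0$ and $\infty$, and tend to $1$ whenever $j\to\infty$. Let $p_v$ be the popularity of $v$ divided by the total popularity of its domain. The data are $m$ independent draws from

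$$\mathsf S(x)=p_{x_1}\cdots p_{x_r},$$

where $m\to\infty$ and $m/n_i\to\mu_i$. The distinct observed interactions form the *sample graph*, which is a hypergraph if $r>2$.

One may take $s_{ij}=j/(n_i+1)$. Independent popularities with law $W_i$ are also covered. Their quantiles can be realized as $s_{ij}=\Gamma_j/\Gamma_{n_i+1}$, for the arrival times $\Gamma_j$ of a Poisson process, and then the assumption holds almost surely. All probabilities below are conditional on the popularities.

The degree of a random node of $\mathcal X_i$ converges to a Poisson variable with random mean $W_i$. Its tail is asymptotic to $u_i(k)k^{-\alpha_i}$, as in (1).

**Example 1 (Recommender systems).** For users and items, $r=2$, and $\beta<1$ means $1/\alpha_1+1/\alpha_2>1$.

**Example 2 (Symbolic reasoning).** For subject–predicate–object triples, $r=3$. With equal tail indices, $\beta<1$ means $\alpha<3/2$.

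## 3 Test validity

A world $f:\mathcal X\to\mathbb R$ has *rank at most $k$* if there are factors $\xi_v\in\mathbb R^k$ with $f(x)=\sum_{c=1}^k\prod_i\xi_{x_i}(c)$. For a tuple of nodes $y$, let $\pi_y$ be the coordinatewise product of their factors. Then $f(x)=\langle\xi_v,\pi_{x\setminus v}\rangle$ for each node $v$ of $x$.

The factors are *generic* if, for each $i$, any $k$ or fewer of the vectors $\pi_y$, $y\in\prod_{l\ne i}\mathcal X_l$, are linearly independent. Almost all factors are generic: distinct monomials are linearly independent functions, so the relevant determinants are nonzero polynomials.

**Definition 2 (Possible worlds).** Given the true world $f^*$, the set $\mathcal F$ consists of the worlds of rank at most $k$ that agree with $f^*$ on the sample graph.

For a hypothesis $h$ and target distribution $\mathsf T$, the risk is $L^{\mathsf T}_{fh}=\mathbb E_{X\sim\mathsf T}\,\ell(h(X),f(X))$. Except in Theorem 2, I assume that $f^*$ has generic factors in $\mathbb R^k$, that $\ell\ge0$, and that $\ell(a,b)\to\infty$ as $|b|\to\infty$ for each $a$. The squared and absolute losses are examples.

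**Definition 3 (Test validity).** A target $\mathsf T$ is *$\epsilon$-valid* if there are a hypothesis $h$ and an estimate $\theta$ with $|\theta-L^{\mathsf T}_{fh}|\le\epsilon$ for all $f\in\mathcal F$. It is *valid* if this holds for some finite $\epsilon$.

This is Nickel's condition, required for all priors on $\mathcal F$ at once. Nickel instead treats $\mathcal F$ as a vector space with a uniform prior. In general $\mathcal F$ is not even affine: the rank-one $2\times2$ matrices with unit diagonal form a hyperbola. I therefore do not use that step. Lemma 1 constructs flat priors that play the intended role.

**Definition 4 (Valid nodes).** A *box* is a nonempty subsystem $A=A_1\times\dots\times A_r\subseteq\mathcal X$, with *sides* $|A_i|$. It is valid if the uniform target on $A$ is valid. Let $V_i$ be the largest $|A_i|$ among valid boxes with all sides at least $k$, and let $V_i=0$ if there is none.

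The condition on the sides excludes boxes such as a single item together with the users who rated it.

## 4 Sharp limits on test validity in complex systems

I begin with one necessary and one sufficient condition. Both hold for every sample graph. Recall that the *$k$-core* is the largest induced subgraph of minimum degree at least $k$.

**Lemma 1 (Underdetermination).** *Order the nodes so that a set $U$ comes last. Let $d(v)$ count the observed interactions whose last node is $v$, and suppose $d(v)\le k$ on $U$. Call an unobserved interaction free if its last node $v$ lies in $U$ and has $d(v)<k$. Then there are priors $\mathsf F_\eta$ on $\mathcal F$ such that, for every $\mathsf T$ that gives positive mass to a free interaction and all $h,\theta,\epsilon$,*

$$\lim_{\eta\to0}\ \mathbb P_{f\sim\mathsf F_\eta}\big(|\theta-L^{\mathsf T}_{fh}|\le\epsilon\big)=0.$$

*For one such order, every unobserved interaction with a node outside the $k$-core is free. Consequently, $V_i$ is at most the number of nodes of $\mathcal X_i$ in the $k$-core.*

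*Proof sketch.* Choose the factors in order, spreading each one widely over the solutions of its linear constraints. See Appendix B.

**Lemma 2 (Validity of cascades).** *Start from a fully observed box with all sides at least $k$. Repeatedly add a node that lies in $k$ distinct observed interactions whose other nodes are already present. On the resulting box, every possible world equals $f^*$. Hence the data determine the risk of every hypothesis on it.*

*Proof sketch.* The initial box fixes the coordinates of the factors, and each added factor solves an invertible linear system. See Appendix C.

The main result shows that these conditions meet. For $\beta<1$, define

$$D(s)=s^{r-1}\prod_{l=1}^rQ_l(\beta_l\mu_ls).$$

This function is regularly varying at $0$ with index $\beta-1$. Let $\sigma_k\to0$ satisfy $D(\sigma_k)\sim k$. Then $\sigma_k$ is regularly varying in $k$ with index $-\gamma$.

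For fixed $k$, let $\Gamma_k$ be a Gamma$(k,1)$ variable independent of $W_i$, and put

$$\varphi_i(y)=\mathbb E\big[W_i\mathbf 1\{\Gamma_k\le W_iy\}\big]/\mu_i,\qquad\psi_i(y)=\mathbb P(\Gamma_k\le W_iy).$$

Let $z^*\in[0,1]^r$ be the largest solution of

$$z_i=\varphi_i\Big(\prod_{l\ne i}z_l\Big),\qquad i=1,\dots,r,\tag{2}$$

and let $y_i^*=\prod_{l\ne i}z_l^*$. Iterating (2) from $(1,\dots,1)$ gives a sequence that decreases to $z^*$.

**Theorem 1 (Size of the valid subsystem).** *For passive data as in Definition 1, the following hold.*

1. *If $\beta>1$, there is a constant $k_0$ such that, with probability $1-O(n^{-2})$, we have $V_i=0$ for all $k\ge k_0$. Moreover, no target that gives positive mass to an unobserved interaction is then valid.*
2. *If $\beta=1$, then for every $q>0$ there is $C_q$ such that, with probability $1-O(n^{-2})$, we have $V_i\le C_qnk^{-q}$ for all $k$.*
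3. *Let $\beta<1$ and $\kappa^*=(1-\beta)/(r-\beta)$. If $k\to\infty$ and $k\le m^\kappa$ for some $\kappa<\kappa^*$, then*
$$\frac{V_i}{\beta_i\,m\,\sigma_k}\to1\quad\text{in probability and in mean.}$$
*For $r=2$ the exponent $\kappa^*$ is optimal: if $k\ge m^\kappa$ with $\kappa>\kappa^*$, then $V_i=0$ with high probability.*
4. *Let $\beta<1$, let every $u_i$ be nondecreasing, and fix $k\ge1$. Then $z^*$ is the unique positive solution of (2), and*
$$V_i/n_i\to\psi_i(y_i^*)>0\quad\text{in probability and in mean.}$$

*For fixed $k$, the bound $\limsup\mathbb E[V_i]/n_i\le\psi_i(y_i^*)$ holds for all $\beta$ and all $u_i$.*

*Proof sketch.* A uniform bound on the number of draws in a box controls the core. If $\beta<1$, the most popular nodes span a fully observed box, and the cascade from it reaches the same asymptotic size as $k\to\infty$. For fixed $k$, applying Lemma 1 near a typical node shows that the cascade cannot be beaten. See Appendix D.

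For Pareto popularities with minimum values $b_i$, the function $u_i(w)=\min(w,b_i)^{\alpha_i}$ is nondecreasing, so part 4 applies. Part 3 becomes

$$\frac{V_i}{n_i}\sim b_i\Big(\frac{b_1^{\beta_1}\cdots b_r^{\beta_r}}{k}\Big)^{\gamma}.$$

**Table 1. Order of the valid fraction $V_1/n_1$ for Pareto popularities.**

| Tail indices | Bound (1) | Theorem 1 |
|---|---|---|
| $(1.5,\,1.5)$ | $k^{-1.5}$ | $k^{-3}$ |
| $(1.8,\,1.8)$ | $k^{-1.8}$ | $k^{-9}$ |
| $(2.5,\,1.25)$ | $k^{-2.5}$ | $k^{-5}$ |
| $(2.5,\,2.5)$ | $k^{-2.5}$ | $0$ for $k\ge k_0$ |
| $(1.25,\,1.25,\,1.25)$ | left open | $k^{-2.5}$ |

The difference is already large at small rank. For the Book Crossing parameters $\alpha=2.38$ and $b=8$, Nickel reports $58.8\%$ of users at rank 10 and $11.3\%$ at rank 20. Suppose both users and items have this Pareto popularity law. For $y>0$ and $k\ge9$,

$$\varphi_i(y)=\mathbb E\min\{1,(8y/\Gamma_k)^{1.38}\}<\mathbb E[8y/\Gamma_k]=\frac{8y}{k-1}\le y.$$

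Hence $z^*=0$, and the valid fraction tends to zero at every rank $k\ge9$.

Theorem 1 also quantifies the return on collecting more data.

**Corollary 1 (Scaling).** *Fix $\lambda>0$ and take $\lfloor\lambda m\rfloor$ draws from the same $\mathsf S$. In part 3 of Theorem 1, the asymptotic value of $V_i$ is multiplied by $\lambda^\gamma$. Part 1 holds with $k_0=O(1+\lambda)$.*

The next corollary shows how much survives without the product form of $\mathsf S$. Its first part uses only the degree laws, as (1) does. Its second part allows arbitrary homophily and dependence on $f^*$, provided nodes do not favor more popular partners by more than a constant factor. Write $P_i(t)$ for the total $p$-mass of the first $t$ nodes of $\mathcal X_i$, with $P_i(t)=1$ for $t\ge n_i$.

**Corollary 2 (Other sampling distributions).**

1. *For any random sample graph whose degrees in $\mathcal X_l$ have tails $u_l(k)k^{-\alpha_l}$, as $k\to\infty$,*
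$$\mathbb E[V_i]\le(1+o(1))\min_l\ n_lu_l(k)k^{-\alpha_l}/\beta_l.$$
2. *Replace $\mathsf S$ by a distribution $\mathsf S'$ with the following property. If $v$ is the $j$-th node of $\mathcal X_i$, the interactions of $v$ with the first $j$ nodes of the other domains have mass at most $Cp_v\prod_{l\ne i}P_l(j)$. Then $\mathbb E[V_i]=O(ne^{-k/(4r)})$ if $\beta>1$, and $\mathbb E[V_i]=O(m\sigma_k)$ in the setting of part 3 of Theorem 1. The latter order is attained if also $\mathsf S'\ge c\,\mathsf S$ for a constant $c>0$.*

Finally, Lemma 1 and Nickel's argument both use worlds with very large values, whereas ratings are bounded. The dichotomy does not depend on this.

Restrict $\mathcal F$ to worlds with values in $[-1,1]$, and use the squared loss. Let $V_i^\epsilon$ be the largest $|A_i|$ among $\epsilon$-valid boxes with all sides at least $k/\epsilon$, or $0$ if there is none. In place of genericity, I assume that the bounds on rank and range leave some slack.

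**Theorem 2 (Bounded labels).** *Let $f^*$ have rank at most $k/2$ and satisfy $|f^*|\le1/2$. For every $\eta>0$ there is $\nu_0$ with the following property. If $k$ and $0<\epsilon\le2^{-9}$ are fixed and $k/\epsilon\ge\nu_0$, then with high probability*

$$V_i^\epsilon=0\quad\text{if }\beta>1,\qquad n(k/\epsilon)^{-\gamma-\eta}\le V_i^\epsilon\le n(k/\epsilon)^{-\gamma+\eta}\quad\text{if }\beta<1.$$

*The lower bound holds simultaneously for all $[-1,1]$-valued $f^*$ of rank at most $k$ and all $[-1,1]$-valued hypotheses.*

*Proof sketch.* A sparse box supports a bounded low-rank perturbation that avoids the data. A covering argument excludes such perturbations on the box of popular nodes. See Appendix F.

## 5 Related work

The validity framework and the bound (1) are due to Nickel (2024). The core is a known obstruction to matrix completion (Király, Theran and Tomioka, 2015). Lemma 1 turns this obstruction into a statement about risk, for any arity. Its sequential choice of vectors resembles the construction of Lovász, Saks and Schrijver (1989). For matrices, the cascade in Lemma 2 is the algorithm of Meka, Jain and Dhillon (2009). They ask when it reaches every node, which requires denser samples than those considered here.

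Janson and Luczak (2007) and Riordan (2008) determined the cores of random graphs for fixed $k$. Dorogovtsev, Goltsev and Mendes (2006) used a tree calculation to obtain the core size $(b/k)^{\alpha/(2-\alpha)}$ for graphs with a single power law. This agrees with the symmetric binary case of part 3 of Theorem 1.

Cascades are a form of bootstrap percolation. For a single power law and a fixed threshold, Amini and Fountoulakis (2014) showed that a sublinear seed reaches a linear set. Amini, Fountoulakis and Panagiotou (2014) found its size through the one-domain version of (2). My analysis uses the threshold representation of Sellke (1983), applied to bootstrap percolation by Janson, Łuczak, Turova and Vallier (2012).

In rigidity theory, Peled (2026) computed the asymptotic generic rank of random graphs with given degree distributions, and found a giant clique in the rigidity closure of Erdős–Rényi graphs. Those results concern infinitesimal motions under distance constraints, whereas validity concerns all worlds consistent with the data. The covering argument for Theorem 2 follows the counting approach of Srebro, Alon and Jaakkola (2004) and uses maximal-volume bases (Goreinov and Tyrtyshnikov, 2001).

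What this paper adds is a matching pair of bounds for validity itself, with unequal regularly varying tails, arbitrary arity, polynomially growing rank and bounded labels.

## 6 Discussion

Validity in one domain depends on the tails of all domains. Very heavy tails concentrate observations on a common set of popular nodes, and validation can spread outward from that set. With lighter tails there are still many nodes of degree at least $k$, but for large $k$ they are too weakly connected to each other. Degree counts can therefore suggest substantial coverage where there is none.

For a given data set, the core and the cascade are both easy to compute once a fully observed box is known. They give an upper and a lower bound on the valid subsystem. They also suggest a target for data curation: a node's factor is determined by $k$ interactions with nodes that the cascade has already reached.

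## References

- Amini, H. and Fountoulakis, N. (2014). Bootstrap percolation in power-law random graphs. *J. Stat. Phys.* 155.
- Amini, H., Fountoulakis, N. and Panagiotou, K. (2014). Bootstrap percolation in inhomogeneous random graphs. arXiv:1402.2815.
- Bingham, N., Goldie, C. and Teugels, J. (1987). *Regular Variation*. Cambridge University Press.
- Dorogovtsev, S., Goltsev, A. and Mendes, J. (2006). $k$-core organization of complex networks. *Phys. Rev. Lett.* 96.
- Goreinov, S. and Tyrtyshnikov, E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280.
- Janson, S. and Luczak, M. (2007). A simple solution to the $k$-core problem. *Random Structures Algorithms* 30.
- Janson, S., Łuczak, T., Turova, T. and Vallier, T. (2012). Bootstrap percolation on the random graph $G_{n,p}$. *Ann. Appl. Probab.* 22.
- Király, F., Theran, L. and Tomioka, R. (2015). The algebraic combinatorial approach for low-rank matrix completion. *JMLR* 16.
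- Lovász, L., Saks, M. and Schrijver, A. (1989). Orthogonal representations and connectivity of graphs. *Linear Algebra Appl.* 114/115.
- Meka, R., Jain, P. and Dhillon, I. (2009). Matrix completion from power-law distributed samples. *NIPS*.
- Nickel, M. (2024). No free delivery service: Epistemic limits of passive data collection in complex social systems. arXiv:2411.13653.
- Peled, Y. (2026). On the $d$-rigidity phase transition in random graphs. arXiv:2605.25711.
- Riordan, O. (2008). The $k$-core and branching processes. *Combin. Probab. Comput.* 17.
- Sellke, T. (1983). On the asymptotic distribution of the size of a stochastic epidemic. *J. Appl. Probab.* 20.
- Sidiropoulos, N. and Bro, R. (2000). On the uniqueness of multilinear decomposition of $N$-way arrays. *J. Chemometrics* 14.
- Srebro, N., Alon, N. and Jaakkola, T. (2004). Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*.

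## A Notation and regular variation

Write $p_{i,j}$ for $p_v$ when $v$ is the $j$-th node of $\mathcal X_i$. For a set of nodes in one domain, $p(\cdot)$ is the sum of their $p_v$. For a tuple it is the product. For a box $B$, let $N(B)$ count the draws in $B$ with multiplicity, and let $t(B)$ be the sum of its sides.

Constants may depend on $r$, the laws $W_i$ and the bounds in Definition 1, but not on $m$. They do not depend on $k$ unless $k$ is declared fixed.

I use the uniform convergence theorem, Potter's bounds, Karamata's theorem and asymptotic inversion (Bingham, Goldie and Teugels, 1987, §1.5). The function $Q_i$ is monotone and regularly varying at $0$ with index $\beta_i-1$. For small $\eta>0$, therefore, $Q_i(s_{ij})\le C_\eta(j/n)^{\beta_i-1-\eta}$.

This bound gives uniform integrability, so the empirical law of the popularities converges to that of $W_i$, together with its mean. In particular, $mp_{i,j}\sim Q_i(s_{ij})$ uniformly in $j$, and $\max_vp_v\to0$. Summing the bound gives

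$$P_i(t)\le C_\eta(t/n)^{\beta_i-\eta}\qquad(1\le t\le n).\tag{3}$$

Suppose $s\to0$, $sm\to\infty$ and $t_l\sim\beta_lsm$. Uniform convergence and Karamata's theorem give

$$mp_{l,t_l}\sim Q_l(\beta_l\mu_ls),\qquad P_l(t_l)\sim sQ_l(\beta_l\mu_ls),\qquad mp_{i,t_i}\prod_{l\ne i}P_l(t_l)\sim D(s).\tag{4}$$

Since (4) holds along every such sequence, it also applies to a random $s$ that lies between two such sequences.

Finally, for $\beta<1$ the function $D$ is asymptotic at $0$ to a decreasing function. So for $s\to0$, $k\to\infty$ and constant $c>0$, the inequality $D(s)\ge ck$ implies $s\le(c^{-\gamma}+o(1))\sigma_k$. The same holds with both inequalities reversed.

## B Proof of Lemma 1 (Underdetermination)

Let $\xi$ be the true factors. I construct factors $\zeta$, with $\zeta_v=\xi_v$ outside $U$.

For $v\in U$, consider the $d(v)$ observed interactions $x$ with last node $v$. Their true vectors $\pi_{x\setminus v}$ are independent. Fix $k-d(v)$ auxiliary vectors that complete them to a basis. Given parameters $a_v\in\mathbb R^{k-d(v)}$, define the $\zeta_v$ in order by $k$ linear equations:

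- $\langle\zeta_v,\pi_{x\setminus v}(\zeta)\rangle=f^*(x)$ for each of these interactions;
- the inner products of $\zeta_v$ with the auxiliary vectors equal $a_v$.

There is a parameter value $a^*$ at which every system is invertible and $\zeta=\xi$. By induction, $\zeta$ is a rational function of $a$ that is defined at $a^*$. The determinants expressing genericity are rational functions that are nonzero at $a^*$. Hence, for almost every $a$, the factors $\zeta$ are defined and generic, and they give a world $f\in\mathcal F$.

Let $x$ be free, with last node $v$, and fix the earlier parameters outside a null set. By genericity, $\pi_{x\setminus v}(\zeta)$ is outside the span of the $d(v)\le k-1$ constraint vectors. As $a_v$ varies, $\zeta_v$ ranges over all solutions of those constraints. So $f(x)$ is a nonconstant affine function of $a_v$.

Draw the $a_v$ in order, each uniformly from a centered cube. Choose the side of the cube, as a function of the earlier parameters, so large that each of these finitely many affine functions has density at most $\eta$. The joint law of $a$ is absolutely continuous and so avoids the null sets. It defines a prior $\mathsf F_\eta$ under which $f(x)$ has density at most $\eta$ for every free $x$.

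If $\mathsf T(x)>0$, then $|\theta-L^{\mathsf T}_{fh}|\le\epsilon$ implies $\ell(h(x),f(x))\le(\theta+\epsilon)/\mathsf T(x)$. This confines $f(x)$ to a bounded set that does not depend on $\eta$. The probability of this event is $O(\eta)$.

The $k$-core is obtained by repeatedly deleting a node of degree less than $k$, together with its interactions. Let $U$ consist of the deleted nodes, in reverse order of deletion. Then $d(v)<k$ on $U$, so every unobserved interaction that meets $U$ is free.

Now let $A$ be a valid box with sides at least $k$. For a node of $A$ in $U$, all of its interactions in $A$ must be observed, and there are at least $k$ of them. The nodes of $A$ and of the core together thus induce a subgraph of minimum degree at least $k$. By maximality, all nodes of $A$ lie in the core. ∎

## C Proof of Lemma 2 (Validity of cascades)

Let $f\in\mathcal F$ have factors $\zeta$. Any $k$ true factors from one domain are independent, because multiplying them coordinatewise by a suitable fixed vector gives $k$ of the vectors $\pi_y$.

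I first change $\zeta$, without changing $f$, so that $\zeta=\xi$ on the initial box. There are three cases.

- For $r=2$, we have two factorizations of the same rank-$k$ matrix. They differ by $(Z_1,Z_2)\mapsto(Z_1G,Z_2G^{-\top})$ for an invertible $G$.
- For $k=1$, the factors of a nonzero rank-one tensor are unique up to scaling.
- For $r\ge3$ and $k\ge2$, use Kruskal's theorem in the form of Sidiropoulos and Bro (2000). It states that a decomposition into $k$ rank-one terms is unique up to order and scaling if the Kruskal ranks of its $r$ factor matrices sum to at least $2k+r-1$. Here each matrix has full column rank, and $rk\ge2k+r-1$.

In each case, apply the transformation to the factors of all nodes.

When a node $v$ is added, induction gives $\langle\zeta_v,\pi_y\rangle=\langle\xi_v,\pi_y\rangle$ for $k$ distinct tuples $y$. The vectors $\pi_y$ are independent, so $\zeta_v=\xi_v$. ∎

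## D Proof of Theorem 1 (Size of the valid subsystem)

### D.1 Density of boxes, and parts 1 and 2

**Proposition 1.** *Fix numbers $\lambda_t>0$. With probability $1-O(n^{-2})$, every box $B$ satisfies, with $t=t(B)$,*

$$\lambda_tN(B)\le(e^{\lambda_t}-1)\,m\mathsf S(B)+2t\log(en/t).$$

*Proof.* Since $N(B)$ is binomial, $\mathbb Ee^{\lambda N(B)}\le\exp((e^\lambda-1)m\mathsf S(B))$. By Markov's inequality, a given box fails with probability at most $(t/en)^{2t}$. There are at most $(en/t)^t$ boxes with $t$ nodes. The terms $(t/en)^t$ decrease for $t\le n$, so

$$\sum_{t=2}^n(t/en)^t\le(2/en)^2+n(3/en)^3=O(n^{-2}).\qquad∎$$

Let $\beta>1$ and $b=(\beta-1)/2$. By (3), $m\mathsf S(B)\le m\prod_lP_l(t)\le Ct(t/en)^b$. Taking $\lambda_t=b\log(en/t)$ gives

$$N(B)\le(C+2)\,t(B)/b\quad\text{for all boxes }B.\tag{5}$$

For $\beta\le1$, taking $\lambda_t=1$ gives, for every $\eta>0$,

$$N(B)\le C_\eta\,t(B)\,\big(n/t(B)\big)^{1-\beta+\eta}\quad\text{for all boxes }B.\tag{6}$$

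A nonempty $k$-core with $t$ nodes spans a box with at least $kt/r$ draws. By (5), the core is empty for $k>r(C+2)/b$. With Lemma 1, this proves part 1. By (6),

$$t\le C'_\eta\,n\,k^{-1/(1-\beta+\eta)},\tag{7}$$

which proves part 2.

For $r=2$ and $\beta<1$, a nonempty core also has $t\ge k$. Since $\kappa^*=1/(1+\gamma)$ in this case, (7) with small $\eta$ rules this out when $k\ge m^\kappa$ and $\kappa>\kappa^*$. This proves the last claim of part 3.

### D.2 Upper bound for growing rank

Assume the setting of part 3. Then $m\sigma_k\to\infty$, because $\gamma\kappa<1$. Fix a small $\eta>0$. Work on the event that (7) holds and that Proposition 1 holds with $\lambda_t=\eta$.

Let the core have sides $t_l$ and $t$ nodes in total. Put $s=\max_lt_l/(\beta_lm)$, and let $i$ attain the maximum. We may assume $s\ge\sigma_k$. Then $\log(en/t)=O(\log k)$, and $s\to0$ by (7).

Form a box $B$ from the core by removing those of its nodes that are among the first $\lfloor(1-\eta)t_i\rfloor$ of $\mathcal X_i$. Then $|B_i|\ge\eta t_i$, so $t=O(|B_i|/\eta)$. Each node of $B_i$ keeps all its interactions in the core, so $N(B)\ge k|B_i|$. On the other hand, $t_l\le\beta_lsm$ for all $l$, so (4) gives

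$$m\mathsf S(B)\le(1+o(1))(1-\eta)^{-1/\alpha_i}D(s)\,|B_i|.$$

Apply Proposition 1, use that $t\log(en/t)$ is increasing, and divide by $\eta|B_i|$. This yields

$$k\le(1+O(\eta))D(s)+O_\eta(\log k).$$

Thus $s\le(1+O(\eta))\sigma_k$. By Lemma 1, $V_l\le(1+O(\eta))\beta_lm\sigma_k$ for every $l$. The exceptional event contributes $O(1/n)$ to $\mathbb E[V_l]$.

### D.3 Growth of the cascade

Let $\beta<1$ and $k\le m^\kappa$, where $0<\kappa<\kappa^*$ and $k$ is either fixed or tends to infinity.

**The initial box.** Choose $\tau\in(\kappa,\kappa^*)$ and put $t_0=\lceil m^\tau\rceil$. Let $H$ be the box of the first $t_0$ nodes of each domain. By (4), every $x\in H$ has

$$m\mathsf S(x)\ge m^{1-\beta-\tau(r-\beta)+o(1)}.$$

The exponent is positive, so a union bound shows that $H$ is fully observed with high probability.

**Independent thresholds.** Put $m'=m-m^{2/3}$. With high probability the data contain a sample of Poisson$(m')$ size, so it suffices to run the cascade from $H$ on such a sample. Its interaction counts are independent Poisson variables with means $m'\mathsf S(x)$. Write $\omega_v=m'p_v$, and write $Y_i(A)=\prod_{l\ne i}p(A_l)$ for a box $A$.

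Give each $v\in\mathcal X_i\setminus H_i$ an independent rate-one Poisson process $\Gamma_1^v<\Gamma_2^v<\cdots$. Generate the counts as follows.

- Arrivals in the initial interval $[0,\omega_vY_i(H)]$ receive independent marks $y\in\prod_{l\ne i}H_l$, with probabilities proportional to $p(y)$. An arrival marked $y$ is a draw of $(v,y)$.
- Nodes are added one at a time. While $v$ is absent, each newly available tuple $y$ receives the next unused interval of length $\omega_vp(y)$. The arrivals in it are the draws of $(v,y)$.

An interaction is examined at most once, namely when exactly one of its nodes is absent. Each interval is chosen before its arrivals are seen. The counts therefore have the correct joint law. Let $A$ be the final box. For a node $v\in\mathcal X_i$ that is never added, all arrivals up to time $\omega_vY_i(A)$ have been used.

**Repeated draws.** The cascade needs $k$ distinct interactions. Call the $j$-th arrival of $v$ *suspect* if it repeats an earlier mark in the initial interval, or if $j\ge2$ and $\Gamma_j^v-\Gamma_{j-1}^v\le\Gamma_j^v/t_0$. This depends only on the process and marks of $v$.

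A tuple with a node outside $H$ has $p(y)\le Y_i(H)/t_0$. So an interval after the initial one that contains $\Gamma_j^v$ has length at most $\Gamma_j^v/t_0$. It follows that every repeated draw is suspect.

For $j\le2k$ and any $l\ne i$, the probability of being suspect is at most

$$\frac{P_l(2k)}{P_l(t_0)}+\frac{2k}{t_0}\le m^{-2c}$$

for a constant $c>0$ and large $m$. The first term bounds the chance that the $l$-th coordinate of the mark has appeared before, and it is estimated by (3) and (4). The second uses that $(\Gamma_j-\Gamma_{j-1})/\Gamma_j$ has the Beta$(1,j-1)$ law.

Put $k'=k+\lfloor km^{-c}\rfloor$. Call $v$ *clean* if at most $k'-k$ of its first $k'$ arrivals are suspect. By Markov's inequality, $v$ is clean with probability at least $1-2m^{-c}$. By construction,

$$v\in\mathcal X_i\text{ is clean and }\Gamma_{k'}^v\le\omega_vY_i(A)\quad\Longrightarrow\quad v\in A_i.\tag{8}$$

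**Where the cascade can stop.** Fix a small $\eta>0$. Call $v$ *good* if it is a node of $H$, or if it is clean and $\Gamma_{k'}^v\le(1+\eta)k$. Nodes are good independently, each with probability at least

$$\rho_0=\mathbb P(\Gamma_{k'}\le(1+\eta)k)-2m^{-c}.$$

This tends to $1$ if $k\to\infty$, and to a positive constant if $k$ is fixed.

For $t_0\le t\le n_i$, the $p$-mass of the good nodes among the first $t$ of $\mathcal X_i$ has mean at least $\rho_0P_i(t)$. Its variance is at most $\sum_{t_0<j\le t}p_{i,j}^2\le P_i(t)^2/t_0$. Apply Chebyshev's inequality on a grid of $O_\eta(\log m)$ values of $t$ with successive ratios at most $1+\eta$. Since $P_i(t)/t$ is nonincreasing, with high probability this mass is at least $\rho P_i(t)$ for all $i$ and all $t\ge t_0$, where $\rho=(1-2\eta)\rho_0$.

Define

$$t_i=\max\big(t_0,\ \#\{v\in\mathcal X_i:\omega_vY_i(A)\ge(1+\eta)k\}\big).$$

By (8), $A_i$ contains all good nodes among the first $t_i$. Hence $p(A_i)\ge\rho P_i(t_i)$.

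Put $s=\min_lt_l/(\beta_lm)$, and let $i$ attain the minimum. Note that $sm\ge t_0\to\infty$. Along any sequence of outcomes with $s\to0$, node $t_i+1$ of $\mathcal X_i$ exists and fails the inequality defining $t_i$. By (4),

$$(1+\eta)k>m'p_{i,t_i+1}\,\rho^{r-1}\prod_{l\ne i}P_l(t_l)\ge(1-o(1))\rho^{r-1}D(s).\tag{9}$$

If $k\to\infty$, then (9) forces $s\ge(1-O(\eta))\sigma_k$. So each $A_l$ contains the good nodes among the first $(1-O(\eta))\beta_lm\sigma_k$. By Markov's inequality, all but a vanishing fraction of these nodes are good, with high probability. Lemma 2 gives the lower bound on $V_l$. Combining it with D.2 and letting $\eta\to0$ proves part 3.

If $k$ is fixed, then (9) keeps $s$ away from $0$, because $D(s)\to\infty$ as $s\to0$. Hence there is $c_0>0$ such that, with high probability,

$$p(A_l)\ge c_0\quad\text{for all }l.\tag{10}$$

### D.4 Upper bound for fixed rank

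Here $\beta$ and the $u_i$ are arbitrary.

**The neighborhood of a typical node.** Explore the sample graph from a uniform node of $\mathcal X_i$. Any bounded number of explored nodes has total mass $o(1)$. Given the exploration so far, the remaining draws are independent samples from $\mathsf S$, conditioned to avoid the explored nodes. So a node of popularity $w$ lies in asymptotically Poisson$(w)$ further draws. The other nodes of these draws are new with high probability and have size-biased popularities.

Each neighborhood of fixed radius therefore converges in law to that of the following branching hypertree. The root has popularity $W_i$. A node of popularity $w$ has Poisson$(w)$ child interactions. Each of them contains one new node from every other domain, with independent size-biased popularities.

Declare every node *$0$-supported*. A node is *$(R+1)$-supported* if it has at least $k$ child interactions whose new nodes are all $R$-supported.

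By Poisson thinning, the probabilities that non-root nodes are $R$-supported are the iterates of (2) from $(1,\dots,1)$. The probability that the root is $R$-supported thus decreases to $\psi_i(y_i^*)$ as $R\to\infty$.

**Unsupported nodes give free interactions.** Fix $R\ge1$. Call $v\in\mathcal X_i$ *loose* if its neighborhood of radius $2R$ is a hypertree with at most $\sqrt n$ nodes, in which $v$ is not $R$-supported.

For a loose $v$, build a set $U$ starting from $\{v\}$. Suppose $v'\in U$ has depth $j$ and is not $(R-j)$-supported, so that $j<R$. All but at most $k-1$ of its child interactions contain a new node that is not $(R-j-1)$-supported. Add one such node from each of these interactions to $U$, and continue.

Place $U$ after all other nodes, ordered by depth. A node of $U$ can be last only in its parent interaction and in at most $k-1$ child interactions. Thus $d\le k$ on $U$, and $d(v)<k$. So $(v,y)$ is free in the sense of Lemma 1 whenever all nodes of $y$ have distance greater than $R$ from $v$.

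**Counting.** Let $A$ be any valid box, and fix $y\in\prod_{l\ne i}A_l$. Every loose node of $A_i$ must be within distance $R$ of a node of $y$. At most $\sqrt n$ loose nodes are within distance $R$ of a given node, since they all lie in the $2R$-neighborhood of any one of them. Therefore

$$V_i\le\#\{v\in\mathcal X_i:\ v\text{ is not loose}\}+(r-1)\sqrt n.$$

Take expectations, and let $m\to\infty$ and then $R\to\infty$. This gives $\limsup\mathbb E[V_i]/n_i\le\psi_i(y_i^*)$.

### D.5 Lower bound for fixed rank

Assume the setting of part 4. I first prove a comparison principle:

$$z\in(0,1]^r\ \text{ and }\ z_i\ge\varphi_i\Big(\prod_{l\ne i}z_l\Big)\text{ for all }i\quad\Longrightarrow\quad z\ge z^*.\tag{11}$$

Since $u_i$ is nondecreasing, so is

$$w^{\alpha_i-1}\,\mathbb E[W_i\mathbf 1\{W_i>w\}]=u_i(w)+\int_1^\infty u_i(wx)x^{-\alpha_i}\,dx.$$

Conditioning on $\Gamma_k$ gives $\varphi_i(\lambda y)\ge\lambda^{\alpha_i-1}\varphi_i(y)$ for $0<\lambda\le1$.

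If one coordinate of $z^*$ vanishes, then all do, and (11) is trivial. Otherwise put $\lambda=\min_i(z_i/z_i^*)^{1/\beta_i}$, and suppose $\lambda<1$. For every $i$,

$$z_i\ge\varphi_i(\lambda^{\beta-\beta_i}y_i^*)\ge\lambda^{(\beta-\beta_i)(\alpha_i-1)}z_i^*>\lambda^{\beta_i}z_i^*,$$

because $(\beta-\beta_i)(\alpha_i-1)<(1-\beta_i)(\alpha_i-1)=\beta_i$. This contradicts the choice of $\lambda$ and proves (11).

Return to the cascade of D.3, where now $k'=k$ for large $m$. For $y\in[0,1]$, consider the clean nodes $v\in\mathcal X_i\setminus H_i$ with $\Gamma_k^v\le\omega_vy$. Their $p$-mass converges in probability to $\varphi_i(y)$, and their proportion to $\psi_i(y)$. Indeed, the means converge by Appendix A, and the variances are at most $\max_vp_v$ and $1/n_i$. The convergence is uniform in $y$, because the functions are monotone and the limits are continuous.

By (8) and (10), the masses $z_i=p(A_i)$ satisfy, with high probability,

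$$z_i\ge c_0,\qquad z_i\ge\varphi_i\Big(\prod_{l\ne i}z_l\Big)-o(1),\qquad\frac{|A_i|}{n_i}\ge\psi_i\Big(\prod_{l\ne i}z_l\Big)-o(1).$$

Every limit point of such vectors satisfies the hypothesis of (11). By Lemma 2, $V_i/n_i\ge\psi_i(y_i^*)-o(1)$ with high probability. Together with D.4, this gives convergence in mean and in probability.

The limit is at least $\psi_i(c_0^{r-1})>0$, so $z^*$ is positive. Any positive solution of (2) is at least $z^*$ by (11), and hence equals it. ∎

## E Proofs of Corollaries 1 and 2

**Corollary 1.** Taking $\lfloor\lambda m\rfloor$ draws gives the model of Definition 1 with $\lambda W_i$ in place of $W_i$. This replaces $D(s)$ by $\lambda D(\lambda s)$. It therefore replaces $m\sigma_k$ by $m\sigma_{k/\lambda}\sim\lambda^\gamma m\sigma_k$. In (5), the constant $C$ becomes $\lambda C$. ∎

**Corollary 2, part 1.** By Lemma 1, the core contains at least $kV_i$ interactions. Each of them contains a node of $\mathcal X_l$ of degree at least $k$. Hence

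$$kV_i\le\sum_{v\in\mathcal X_l}\deg(v)\mathbf 1\{\deg(v)\ge k\}.$$

By Karamata's theorem, the expectation of the right side is asymptotic to $n_lu_l(k)k^{1-\alpha_l}/\beta_l$. ∎

**Corollary 2, part 2.** Charge each draw to its node of largest index, breaking ties by domain. Let $Z_v$ be the charge of $v$. If $v$ has index $j$, then $Z_v$ is binomial. Since $p_{i,j}\le P_i(j)/j$, its mean is at most $C\Lambda(j)$, where

$$\Lambda(j)=\frac mj\prod_lP_l(j).$$

I choose $J$ so that $C\Lambda(j)\le k/(8r)$ for all $j>J$.

- If $\beta>1$, then $\Lambda$ is bounded by (3). We may assume $k$ is large, and take $J=0$.
- If $\beta<1$, then (4) shows that $\Lambda(j)$ has the order of $D(j/m)$ when $j\to\infty$ and $j=o(m)$. It is bounded when $j/m$ is bounded below. So we may take $J=\lceil C_1m\sigma_k\rceil$ for a large constant $C_1$.

The total expected charge of the nodes with index at most $J$ is at most $Crm\prod_lP_l(J)=O(kJ)$. Every other node satisfies

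$$\mathbb E\big(Z_v-k/(2r)\big)_+\le\mathbb E\,e^{Z_v-k/(2r)}\le e^{-k/(4r)}.$$

A core with $t$ nodes carries a charge of at least $kt/r$. Subtracting $k/(2r)$ per node gives

$$\frac k{2r}\,\mathbb E[t]\le O(kJ)+ne^{-k/(4r)}.$$

Both upper bounds follow from Lemma 1.

If $\mathsf S'\ge c\,\mathsf S$, then $\mathsf S'$ is a mixture that gives weight $c$ to $\mathsf S$. With high probability, the data then contain $\lfloor cm/2\rfloor$ independent draws from $\mathsf S$. More data cannot decrease $V_i$, so Corollary 1 gives the lower bound. ∎

## F Proof of Theorem 2 (Bounded labels)

Put $\nu=k/\epsilon$, so that $\nu\ge512k$.

### F.1 Upper bound

Let $q=\lceil k/2\rceil$ and $d=\lceil\nu/256\rceil$. Then $q\le2d<\nu/64$. Let $A$ be a box with sides at least $\nu$ and largest side $|A_i|$. I show that $A$ is not $\epsilon$-valid if $N(A)\le d|A_i|$.

Choose $l\ne i$. Split $A_l$ into $2d$ groups, each of size at least $|A_l|/(4d)$. Call a pair consisting of a node $v\in A_i$ and a group *empty* if no observed interaction in $A$ contains both $v$ and a member of the group. At least half of all pairs are empty. Hence some $q$ groups have at least $q|A_i|/2$ empty pairs between them.

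Let $g$ be the indicator of the interactions in $A$ that belong to these empty pairs. It vanishes on the data. Each group contributes one rank-one term, so $g$ has rank at most $q$. Its mean $M$ on $A$ satisfies $M\ge q/(8d)>8\epsilon$.

The worlds $f^*$ and $f^*\pm g/2$ are therefore all possible. For every $h$, their risks on $A$ satisfy

$$L_{f^*+g/2,\,h}+L_{f^*-g/2,\,h}-2L_{f^*,\,h}=M/2>4\epsilon.$$

No estimate $\theta$ is within $\epsilon$ of all three.

Thus every $\epsilon$-valid box with sides at least $\nu$ has $N(A)>\nu\,t(A)/(256r)$. For $\beta>1$, this contradicts (5) once $\nu$ is large. For $\beta<1$, apply (6) with a sufficiently small parameter. It gives $t(A)\le n\nu^{-\gamma+\eta}$ once $\nu$ is large.

### F.2 Lower bound

Let $\beta<1$. Let $A$ be the box of the first $t=\lceil n\nu^{-\gamma-\eta}\rceil$ nodes of each domain. By regular variation, for large $\nu$ and then large $m$,

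$$m\,t^{r-1}\min_{x\in A}\mathsf S(x)\ge\nu^{1+\eta/(2\gamma)}.\tag{12}$$

Let $\mathcal G$ be the set of functions on $A$ with rank at most $2k$ and values in $[-2,2]$. It contains the restriction to $A$ of the difference of any two possible worlds.

For $g\in\mathcal G$, the slices in each direction span a space of dimension at most $2k$. Choose among them a basis of maximal volume. By Cramer's rule, every slice is a combination of the basis slices with coefficients in $[-1,1]$. Doing this in each direction, and padding with zeros, gives

$$g(x)=\sum_{j_1,\dots,j_r\le2k}G_{j_1\dots j_r}\prod_lc_l(x_l,j_l),\qquad|G|\le2,\quad|c_l|\le1.$$

Round these $2krt+(2k)^r$ parameters toward zero, on a grid of mesh $\epsilon/(16(2r+1)(2k)^r)$. This changes $g$ by at most $\epsilon/16$ everywhere. For large $m$, there are at most $\exp(Ckt\log\nu)$ rounded functions $g'$, where $C$ depends only on $r$.

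Consider a rounded $g'$ for which the set $\{|g'|>\epsilon/16\}$ has at least $\epsilon t^r/16$ elements. By (12), the data miss this set with probability at most $\exp(-kt\nu^{\eta/(2\gamma)}/16)$. For large $\nu$, a union bound shows that with high probability the data meet all such sets.

Now suppose $g\in\mathcal G$ has mean absolute value greater than $\epsilon/4$. Then $|g|>\epsilon/8$ on at least an $\epsilon/16$ fraction of $A$, so its rounding $g'$ is of the kind just considered. Some observed $x$ therefore has $|g'(x)|>\epsilon/16$, and hence $g(x)\ne0$.

Any two possible worlds agree on the data, so they differ by at most $\epsilon/4$ on average over $A$. For $|h|\le1$, their squared-loss risks differ by at most $\epsilon$. The risk in any one possible world can thus serve as $\theta$, and $V_i^\epsilon\ge t$. ∎

## G Limitations

The model has noise-free labels, finite mean popularities and domains of comparable size. The leading constants require product sampling. For other distributions, only the bounds in Corollary 2 are proved.

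The upper bounds in parts 1–3 of Theorem 1 hold for the single family of flat priors that Lemma 1 attaches to the core. The fixed-rank upper bound and Theorem 2 use alternative worlds adapted to the box, and so rely on the prior-free form of Definition 3.

I do not determine the smallest $k_0$ in part 1, the optimal range of $k$ for $r\ge3$, or the fixed-rank limit when the $u_i$ are not monotone. Theorem 2 gives the exponent but not the constant, and its upper bound uses the stated slack in rank and range.
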